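# The Worst-Case Feedback Order of a Convex Linear Quadratic Stochastic Stackelberg Game with Time Delay

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many state variables are needed to generate the open-loop Stackelberg strategy in the delayed game of Meng and Shi. Let the state have dimension $n$, let the delay be $\delta<T$, and put $m=\lceil T/\delta\rceil-1$. If the state weights are nonnegative and the control weights are uniformly positive, an affine stochastic delay equation with $(4m-1)n$ states, re-initialized once, generates the strategy. This number cannot be lowered, even by nonlinear Lipschitz equations with arbitrarily many point delays. For a fixed choice of initial data, it is attained by almost every constant-coefficient game with positive definite weights, at least $n$ controls per player, and no undelayed state in the diffusion. Hence the feedback form of Meng and Shi does not extend to all such games when $T>2\delta$. We also show that under their assumptions (A1)–(A3), with a bounded inverse of the follower's effective weight, the zero control is optimal for the leader whenever an optimum exists, and that (A1) and (A2) alone do not bound the order.

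**Keywords:** Stackelberg differential game, time delay, linear quadratic control, minimal realization, lower bound

## 1 Introduction

In the hierarchical game of von Stackelberg [11], a leader commits to a strategy and a follower responds optimally. Simaan and Cruz [10] studied the dynamic version. Yong [13] treated the stochastic linear quadratic case and, given solutions of the relevant Riccati equations, expressed the open-loop strategy as a feedback of a $2n$-dimensional process. This process consists of the state and one multiplier, and its dimension does not depend on the horizon.

Several authors have added delays to this model. Bensoussan et al. [2] considered mean-field games with delays in the drift. Xu, Shi and Zhang [12] treated a delay in the leader's control. Meng and Shi [7] allowed the delayed state and both delayed controls to enter the drift and the diffusion. Under three algebraic assumptions (A1)–(A3), they obtained a feedback of a $2n$-dimensional process and its prediction one delay ahead. They proposed to weaken these assumptions by finding further relations that involve delayed and time-advanced terms.

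For a single player, Meng, Wang and Zhang [8] constructed general closed-loop controls, which integrate the past against kernels. Larssen and Risebro [6] and Federico and Tankov [4] gave conditions under which a delayed problem has a finite-dimensional representation. These works do not determine the dimension that is needed when point delays may be used freely, and we know of no earlier result that does.

This paper finds that dimension, and thereby shows how far the representation in [7] can be extended. With $m=\lceil T/\delta\rceil-1\ge1$, the contributions are the following.

- **An upper bound.** Under the standard sign conditions on the weights, and without (A1)–(A3), $(4m-1)n$ states suffice (Theorem 4.1).
- **A matching lower bound.** In a natural family of constant-coefficient games, almost every member needs $(4m-1)n$ states, even if nonlinear Lipschitz equations and any point delays are allowed. The corresponding number for the follower alone is $2mn$ (Theorem 4.3). For $T>2\delta$ this rules out general versions of the feedback forms in [7, Theorem 4.3 and Remark 3.3] (Corollary 5.1).
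- **The role of the assumptions.** Under (A1)–(A3) and a boundedness condition, the zero control is optimal for the leader if any control is (Theorem 5.1). A two-dimensional game with an indefinite cost satisfies (A1) and (A2) and needs at least $2(m-1)$ states (Theorem 5.2).

Three classical ideas are used. Stacking time shifts is the method of steps, applied to optimal control by Guinn [5]. Taking predictors as states and bounding dimension by a Hankel rank come from realization theory; see Akaike [1]. Adjoining a multiplier to the state is standard in Stackelberg games [10, 13, 7].

Section 2 describes the game and defines the order. Section 3 computes ranks for a single player. Section 4 proves both bounds for the game. Section 5 applies them to [7], and Section 6 concludes.

## 2 Problem statement

Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$, trivial for $t\le0$. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and $y^\delta(t)=y(t-\delta)$. Throughout,
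$$T=m\delta+\theta,\qquad m\ge1\text{ an integer},\qquad 0<\theta\le\delta .$$
The state $X\in\mathbf R^n$ solves
$$\begin{aligned}dX={}&(AX+\bar AX^\delta+B_1u_1^\delta+B_2u_2^\delta)\,dt\\&+(CX+\bar CX^\delta+D_1u_1^\delta+D_2u_2^\delta)\,dW,\qquad t\in[0,T].\end{aligned}\tag{2.1}$$
On $[-\delta,0]$ we prescribe deterministic data $X=\gamma$ (continuous) and $u_i=\eta_i$ (square integrable). The costs are
$$J_i=\mathbb E\Big[\int_0^T(X^\top Q_iX+u_i^\top R_iu_i)\,dt+X(T)^\top G_iX(T)\Big],\qquad i=1,2.\tag{2.2}$$
All coefficients are deterministic and bounded, and the weights are symmetric. This is the model of [7]. Our $Q_i(t)$ and $R_i(t)$ stand for its $Q_i(t)+\bar Q_i(t+\delta)$ and $R_i(t)+\bar R_i(t+\delta)$, which changes $J_i$ only by a constant.

The controls $u_i$ range over $L^2_{\mathcal F}([0,T];\mathbf R^{k_i})$. For each $u_2$, the follower minimizes $J_1$ over $u_1$. The leader minimizes $J_2$ along this response. The resulting pair $\bar u=(\bar u_1,\bar u_2)$ is the *open-loop Stackelberg strategy*. The standard sign condition is

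**(H)** $Q_i\ge0$, $G_i\ge0$ and $R_i\ge\rho I$ for some $\rho>0$, $i=1,2$.

**Definition 2.1.** A *realization of order $N$* of a process $u$ on an interval is a continuous, adapted, square integrable $\mathbf R^N$-valued process $z$ such that, on that interval,
$$dz=f(t,z)\,dt+g(t,z)\,dW,\qquad u(t)=h(t,z(t)).$$
Here $f,g,h$ are random functions, progressively measurable for $\{\mathcal F_{t-\tau}\}$ with some $\tau>0$, uniformly Lipschitz in $z$, and square integrable at $z=0$. The *order* $\operatorname{ord}(u)$ is the least $N$ such that $[0,T]$ splits into finitely many intervals, each carrying a realization of order at most $N$.

**Remark 2.1.** All information older than $\tau$ is free. Thus the definition covers any finite number of point delays of any lengths, and terms such as $\mathbb E_{t-\delta}z(t)$. The plant is counted: a Lipschitz controller with $N_c$ internal states, in closed loop with (2.1), is a realization of order $n+N_c$.

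## 3 Realization problem of the follower

We begin with a criterion for lower bounds. Call $u$ *Gaussian* if
$$u(t)=\mathbb Eu(t)+\int_0^t\kappa(t,s)\,dW(s),\qquad t\in[0,\theta],$$
with a deterministic square integrable kernel $\kappa$. A *window* is a triple of rationals $0\le a<c<b\le\theta$. Its Hankel operator is
$$\mathcal H:L^2(c,b)\to L^2(a,c),\qquad(\mathcal H\chi)(s)=\int_c^b\langle\chi(t),\kappa(t,s)\rangle\,dt .$$
Let $\operatorname{rk}(u)$ be the infimum of the rank of $\mathcal H$ over all windows.

**Lemma 3.1.** *If $u$ is Gaussian, every realization of $u$ on a nondegenerate subinterval of $[0,\theta]$ has order at least $\operatorname{rk}(u)$.*

*Proof.* Suppose that the order is $N<r\le\operatorname{rk}(u)$. Take a window in the subinterval with $b-a<\tau$, and take $\chi_1,\dots,\chi_r$ with linearly independent images under $\mathcal H$. The vector
$$F=\Big(\mathbb E_c\int_c^b\langle\chi_i,u\rangle\,dt\Big)_{i\le r}$$
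has, conditionally on $\mathcal F_a$, a nondegenerate Gaussian law on $\mathbf R^r$.

On $[c,b]$ the functions $f,g,h$ are $\mathcal F_a$-measurable. For $y\in\mathbf R^N$, solve the equation for $z$ from $z(c)=y$, and let $\Psi(y)$ be the resulting value of $F$. This solution depends only on $\mathcal F_a$ and on the increments of $W$ after $c$, so $\Psi(y)$ is $\mathcal F_a$-measurable.

The conditional Gronwall estimate shows that $F$ is Lipschitz in the initial value, whether that value is deterministic or $\mathcal F_c$-measurable. Hence $\Psi$ has a version that is Lipschitz in $y$, and approximating $z(c)$ by simple random variables gives $F=\Psi(z(c))$.

Since $N<r$, the $\mathcal F_a$-measurable random set $\Psi(\mathbf R^N)$ has Lebesgue measure zero. It therefore contains $F$ with probability zero, a contradiction. ∎

Now fix the initial data
$$\eta_i=0,\qquad\gamma(t)=\big(1,(t+\delta)^{1/n},\dots,(t+\delta)^{(n-1)/n}\big)^\top .\tag{3.1}$$
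For $\lambda>0$, let $u^\lambda$ be the optimal control of the single-player problem
$$dX=(X^\delta+u^\delta)\,dt+\mathbf 1_{[0,\delta]}X^\delta dW,\qquad\min_u\ \mathbb E\int_0^T(|X|^2+\lambda^{-1}|u|^2)\,dt.\tag{3.2}$$
The coordinates decouple, and the $i$th has the deterministic diffusion $s^{(i-1)/n}\mathbf 1_{[0,\delta]}(s)$.

Apply martingale representation to $X(t)$ and $u(t)$. By Itô's isometry, the cost splits into the cost of the means and, for each $s$, a deterministic problem for the integrands at $s$. After normalizing the impulse to one, this problem is to minimize $\int_s^T(x^2+\lambda^{-1}u^2)\,dt$ subject to $\dot x=x^\delta+u^\delta$, $x(s)=1$, and $x=u=0$ before $s$. Its optimal control is $-\lambda p(t+\delta)$, where
$$\begin{cases}\dot x(t)=x(t-\delta)-\lambda p(t),\quad\dot p(t)=-x(t)-p(t+\delta),&t\in[s+\delta,T],\\ x=1\text{ on }[s,s+\delta],\qquad p=0\text{ on }[T,T+\delta].\end{cases}\tag{3.3}$$
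Thus $u^\lambda$ is Gaussian, with kernel
$$\kappa_i(t,s)=-\lambda\,p(t+\delta;s)\,s^{(i-1)/n},\qquad0\le s\le t\le\theta.\tag{3.4}$$

We study (3.3) for $s\in[0,\theta]$ and $\lambda\ge0$. Put
$$y(s,\lambda)=\big(x(\theta+j\delta),\,p(\theta+j\delta)\big)_{j=1}^m\in\mathbf R^{2m}.$$
Let $V_\lambda$ be the space of functions of $s$ spanned by $1$ and the components of $y(\cdot,\lambda)$. Since $p(T)=0$, we have $\dim V_\lambda\le2m$.

**Lemma 3.2.**

1. *Problem (3.3) has a unique solution, and $y$ is real analytic near $[0,\theta]\times[0,\infty)$.*
2. *$V_0$ is the space of polynomials of degree at most $2m-1$.*
3. *For all small $\lambda>0$, $\dim V_\lambda=2m$ and $V_\lambda\cap V_0$ consists of the constants.*
4. *For all small $\lambda\ge0$ and every window, the Hankel operator with kernel $p(t+\delta;s)$ has range $V_\lambda|_{(a,c)}$.*

*Proof.* Let $S$ be the $l\times l$ lower shift matrix, and let
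$$H_l=H_l(\lambda)=\begin{bmatrix}S&-\lambda I\\-I&-S^\top\end{bmatrix}$$
act on $(x_1,\dots,x_l,p_1,\dots,p_l)$. Let $e$ be the unit vector of the coordinate $x_1$. We use the following observation several times.

$(*)$ In the ordering $x_1,\dots,x_l,p_l,\dots,p_1$, the matrix $H_l(0)$ is strictly lower triangular, with subdiagonal entries $\pm1$.

(1) For the homogeneous version of (3.3), integrating $(xp)'$ over $[s+\delta,T]$ gives $\int(x^2+\lambda p^2)\,dt=0$. So $x=0$, and then $p=0$.

Write $x_j(t)=x(t+j\delta)$ and $p_j(t)=p(t+j\delta)$. Let $Y$ collect the pairs with $1\le j\le m$, and let $\tilde Y$ collect those with $1\le j\le m-1$. (For $m=1$, omit $\tilde Y$.) Then
$$\dot Y=H_mY+e\ \text{ on }[s,\theta],\qquad\dot{\tilde Y}=H_{m-1}\tilde Y+x(t)e\ \text{ on }[\theta,\theta+\delta].\tag{3.5}$$
The unknown $y=Y(\theta)$ determines $Y$ on $[s,\theta]$. It also determines $\tilde Y$ on $[\theta,s+\delta]$, where $x=1$. These pieces cover $[s+\delta,T]$, and they join to a solution of (3.3) exactly when
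$$x_1(s)=1,\qquad p_m(\theta)=0,\qquad\tilde Y(s+\delta)=\big(x_j(s),p_j(s)\big)_{j=2}^m .\tag{3.6}$$
These are $2m$ linear equations for $y$, with coefficients entire in $(s,\lambda)$. Their determinant is nonzero by the uniqueness just proved. Cramer's rule gives (1).

(2) For $\lambda=0$ we have $x(t)=1+(t-s-\delta)^+$ on $[s,\theta+\delta]$. Hence $1+\theta-s\in V_0$, which settles the case $m=1$.

Let $m\ge2$. Both $\tilde Y(\theta)$ and $\tilde Y(\theta+\delta)$ are subvectors of $y$. Variation of constants in (3.5) therefore shows that $V_0$ contains the components of
$$\int_{s+\delta}^{\theta+\delta}(t-s-\delta)\exp(-tH_{m-1})e\,dt .$$
The second derivative of this vector in $s$ is $\exp(-(s+\delta)H_{m-1})e$. By $(*)$, its components are polynomials of exact degrees $0,\dots,2m-3$. So $V_0$ contains all polynomials of degree at most $2m-1$, and $\dim V_0\le2m$ gives equality.

(3) By (2) and continuity of a Gram determinant, $\dim V_\lambda=2m$ for small $\lambda$.

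The polynomial $\det(\zeta I-H_l(\lambda))$ reduces to $\zeta^{2l}$ at $\lambda=0$. Its constant term is
$$\pm\det(\lambda I+SS^\top)=\pm\lambda(1+\lambda)^{l-1}.$$
By Eisenstein's criterion it is irreducible over $\mathbf C(\lambda)$, so its discriminant is a nonzero polynomial in $\lambda$. Hence, for all small $\lambda>0$, both $H_m$ and $H_{m-1}$ are invertible and diagonalizable.

For such $\lambda$, the coefficients of (3.6) are finite sums $\sum c_i\exp(\zeta_is)$ with constant $c_i$. By Cramer's rule, every element of $V_\lambda$ is a quotient of two such sums. It cannot be a nonconstant polynomial, because the functions $s^k\exp(\zeta s)$ are linearly independent.

(4) Add a coordinate $x_0$ and write the first equation of (3.5) as $\dot x_0=0$, $\dot Y=H_mY+x_0e$. At $\lambda=0$, with $x_0$ placed first, this system has the structure $(*)$. It is therefore observable from its last coordinate $p_1$, and it remains observable for small $\lambda$. Thus
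$$p(t+\delta;s)=\big\langle o(t),(1,y(s,\lambda))\big\rangle,$$
where the components of $o$ are linearly independent on every interval. This gives (4). ∎

**Theorem 3.1.** *For all small $\lambda>0$, $\operatorname{rk}(u^\lambda)\ge2mn$. For each such $\lambda$ and all sufficiently small $\mu\in(0,\lambda)$,*
$$\operatorname{rk}(u^\lambda,u^\mu)\ge(4m-1)n.$$

*Proof.* By Lemma 3.2, $\dim(V_\lambda+V_0)=4m-1$. Continuity of the Gram determinant gives $\dim(V_\lambda+V_\mu)=4m-1$ for small $\mu$.

By (3.4) and Lemma 3.2(4), the Hankel ranges are the restrictions to $(a,c)$ of $\sum_{i=1}^ns^{(i-1)/n}V$, with $V=V_\lambda$ and $V=V_\lambda+V_\mu$, respectively. Suppose that $\sum_is^{(i-1)/n}f_i(s)=0$ on $(a,c)$, with $f_i\in V$. By analyticity this holds on $(0,\theta]$. Each $f_i$ is analytic at $0$, so the nonzero terms have pairwise different orders of vanishing there. Hence every $f_i$ is zero, and the rank is $n\dim V$. ∎

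## 4 Realization problem of the leader

We first construct a realization for every game satisfying (H). We then show that it is minimal in general.

Let $w\in L^2_{\mathcal F}([0,T];\mathbf R^{k_1})$ be a variation of the follower's control, and let $\xi$ be the induced variation of $X$. Both vanish on $[-\delta,0]$. Put $\phi=(X,\xi)$ and $v=(u_1,u_2,w)$. Then
$$d\phi=(\mathcal A\phi+\bar{\mathcal A}\phi^\delta+\mathcal Bv^\delta)\,dt+\sigma\,dW,\qquad\sigma=\mathcal C\phi+\bar{\mathcal C}\phi^\delta+\mathcal Dv^\delta.\tag{4.1}$$
Here $\mathcal A=\operatorname{diag}(A,A)$, and $\bar{\mathcal A},\mathcal C,\bar{\mathcal C}$ are defined likewise. We also set
$$\mathcal B=\begin{bmatrix}B_1&B_2&0\\0&0&B_1\end{bmatrix},\qquad\mathcal Q=\begin{bmatrix}Q_2&Q_1\\Q_1&0\end{bmatrix},\qquad\mathcal R=\begin{bmatrix}0&0&R_1\\0&R_2&0\\R_1&0&0\end{bmatrix},$$
and build $\mathcal D$ like $\mathcal B$ and $\mathcal G$ like $\mathcal Q$. The leader's Lagrangian is
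$$\mathcal J(v)=J_2+\partial_{u_1}J_1[w]=\mathbb E\Big[\int_0^T(\phi^\top\mathcal Q\phi+v^\top\mathcal Rv)\,dt+\phi(T)^\top\mathcal G\phi(T)\Big].$$
Its quadratic part has the form treated in the next lemma.

**Lemma 4.1.** *Let $L_i:U_i\to\mathcal Y$ be bounded operators between Hilbert spaces. Let $\mathsf Q_i\ge0$ and $\mathsf R_i\ge\rho I$ be bounded and self-adjoint. The self-adjoint operator on $U_1\times U_2\times U_1$ associated with the form*
$$\langle\mathsf Q_2y,y\rangle+\langle\mathsf R_2u_2,u_2\rangle+2\langle\mathsf Q_1y,L_1w\rangle+2\langle\mathsf R_1u_1,w\rangle,\qquad y=L_1u_1+L_2u_2,$$
*is invertible. The norm of its inverse is bounded in terms of $\rho$ and the norms of the given operators.*

*Proof.* Put $\mathsf F=\mathsf R_1+L_1^*\mathsf Q_1L_1$ and substitute $u_1=\tilde u-\mathsf F^{-1}L_1^*\mathsf Q_1L_2u_2$. Then $y=L_1\tilde u+\tilde Lu_2$ for a bounded operator $\tilde L$, and the last two terms become $2\langle\mathsf F\tilde u,w\rangle$. In the variables $(\tilde u,u_2,w)$ the operator is
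$$\begin{bmatrix}*&*&\mathsf F\\ *&\mathsf R_2+\tilde L^*\mathsf Q_2\tilde L&0\\\mathsf F&0&0\end{bmatrix}.$$
Each antidiagonal block is at least $\rho I$. ∎

So under (H), $\mathcal J$ has a unique critical point, which we denote by $v$ from now on. Stationarity in $w$ says that $u_1$ is the follower's unique best response to $u_2$. On the graph of this affine response, $\mathcal J$ equals the leader's reduced cost, which is uniformly convex in $u_2$. Hence the first two components of $v$ form the unique Stackelberg strategy.

Introduce the anticipated backward equation
$$\begin{aligned}-d\psi&=\big\{\mathcal A^\top\psi+\mathcal C^\top\bar\psi+\mathcal Q\phi+\mathbb E_t[(\bar{\mathcal A}^\top\psi+\bar{\mathcal C}^\top\bar\psi)(t+\delta)]\big\}dt-\bar\psi\,dW,\\ \psi(T)&=\mathcal G\phi(T),\qquad\psi=\bar\psi=0\ \text{ after }T.\end{aligned}\tag{4.2}$$
Working backward in steps of length $\delta$, this is an ordinary linear backward equation at each step. It therefore has a unique solution with the usual $L^2$ estimates; see [9]. Itô's formula, applied as in [3, 7] to the product of $\psi$ and a variation of $\phi$, gives
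$$\mathcal R(t)v(t)+\mathbb E_t[(\mathcal B^\top\psi+\mathcal D^\top\bar\psi)(t+\delta)]=0.\tag{4.3}$$
For $j\ge0$ and $t+j\delta\le T$, define the predictors
$$(\phi_j,\psi_j,v_j)(t)=\mathbb E_t[(\phi,\psi,v)(t+j\delta)].$$
Let $\mathsf h_t\in L^2(t-\delta,t)$ be the restriction of $(\phi,v)$ to $(t-\delta,t)$.

**Lemma 4.2.** *Assume (H). There are deterministic matrices $K_j(t)$ and operators $\Lambda_j(t)$, bounded uniformly in $t$, such that*
$$(\phi_j,\psi_j)(t)=K_j(t)\phi(t)+\Lambda_j(t)\mathsf h_t .\tag{4.4}$$
*Let $P(t)$ be the $\psi$-block of $K_0(t)$. For $t\in[\delta,T]$, the matrix $M(t)=\mathcal R(t-\delta)+(\mathcal D^\top P\mathcal D)(t)$ has a uniformly bounded inverse.*

*Proof.* Restart (4.1) and $\mathcal J$ at time $t$, with a deterministic initial value $x$, a deterministic past $\mathsf h$, and controls adapted to the increments of $W$ after $t$. By Lemma 4.1 this problem has a unique critical point. That point, its state and its adjoint are linear in $(x,\mathsf h)$, with bounds uniform in $t$. The means of the state and the adjoint at $t+j\delta$ define $K_j(t)$ and $\Lambda_j(t)$.

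Test the stationarity of the original $v$ against $\mathbf 1_Ev'$, where $E\in\mathcal F_t$ and $v'$ is a control of the restarted problem. The increments after $t$ are independent of $\mathcal F_t$. Hence, for almost every past, $v|_{[t,T]}$ is the critical point with data $(\phi(t),\mathsf h_t)$. This proves (4.4).

Now take $\mathsf h=0$. The duality that gives (4.3) also shows that $2\psi(t)$ is the gradient in $x$ of the restarted functional. Its critical value is therefore $x^\top P(t)x$, with $P(t)$ symmetric.

Enlarge the control by a deterministic vector $\nu\in\mathbf R^{2k_1+k_2}$, set $x=\mathcal D(t)\nu$, and add the cost $\nu^\top\mathcal R(t-\delta)\nu$. The enlarged form is again of the type in Lemma 4.1, with $U_i$ replaced by $\mathbf R^{k_i}\times U_i$. Eliminating $v$ leaves the Schur complement $M(t)$. So $M(t)^{-1}$ exists and is a block of the uniformly bounded inverse of the enlarged operator. ∎

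**Lemma 4.3.** *Assume (H). On $[0,T-j\delta]$, $(\phi_j,\psi_j)$ is an Itô process. Its drift is the $\mathcal F_t$-conditional expectation of the drift of $(\phi,\psi)$ at $t+j\delta$, and its diffusion is $K_j(t)\sigma(t)$. In particular, $\bar\psi=P\sigma$.*

*Proof.* By the tower property, subtracting the integral of the stated drift leaves a square integrable martingale. It remains to identify its integrand.

Write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and put
$$\nabla_\epsilon F=\epsilon^{-1}\mathbb E_{t-\epsilon}\big[F\,(W(t)-W(t-\epsilon))\big].$$
Then $\|\nabla_\epsilon F\|\le\epsilon^{-1/2}\|F-\mathbb E_{t-\epsilon}F\|$.

Let $dy=\beta\,dt+\zeta\,dW$ with square integrable coefficients. The drift contributes at most $(\int_{t-\epsilon}^t\|\beta\|^2dr)^{1/2}$ to $\nabla_\epsilon y(t)$. The stochastic integral contributes $\epsilon^{-1}\int_{t-\epsilon}^t\mathbb E_{t-\epsilon}\zeta(r)\,dr$. By Lebesgue differentiation and $\mathcal F_{t-}=\mathcal F_t$, we get $\nabla_\epsilon y(t)\to\zeta(t)$ for almost every $t$.

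For the same two reasons, for almost every $t$,
$$\mathbb E|\nabla_\epsilon\mathsf h_t|_{L^2}^2\le\frac1\epsilon\int_{t-\epsilon}^t\|(I-\mathbb E_{t-\epsilon})(\phi,v)(r)\|^2dr\longrightarrow0 .$$
Apply $\nabla_\epsilon$ to (4.4) and let $\epsilon\downarrow0$. ∎

**Theorem 4.1.** *Under (H), $\operatorname{ord}(\bar u)\le(4m-1)n$. There is a realization that is affine in $z(t)$ and $z(t-\delta)$, with bounded deterministic matrices, and is re-initialized only once, by a linear map at time $\theta$. The optimal state is also an affine function of $z(t)$.*

*Proof.* Let $j\ge1$ and $t+j\delta<T$, and evaluate all coefficients at $t+j\delta$. Lemma 4.3 gives
$$\mathbb E_t\bar\psi(t+j\delta)=P(\mathcal C\phi_j+\bar{\mathcal C}\phi_{j-1}+\mathcal Dv_{j-1}).\tag{4.5}$$
Take (4.3) at time $t+(j-1)\delta$ and condition on $\mathcal F_t$. With (4.5), this yields
$$v_{j-1}=-M^{-1}\big[\mathcal B^\top\psi_j+\mathcal D^\top P(\mathcal C\phi_j+\bar{\mathcal C}\phi_{j-1})\big].\tag{4.6}$$
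Also, $v=0$ after $T-\delta$, by (4.3). Let
$$Z=(\phi_0,\phi_1,\psi_1,\dots,\phi_m,\psi_m)\in\mathbf R^{(4m+2)n},$$
where the $j$th pair is frozen after $T-j\delta$. By (4.6), $v(t)$ is linear in $Z(t)$. By Lemma 4.3, (4.5) and (4.6), the drift and diffusion of $Z$ are linear in $(Z,\phi^\delta,v^\delta)$. All matrices are deterministic and uniformly bounded.

The matrices may be chosen measurable in $t$. Indeed, in a relation $\zeta=Ky$ one can replace $K$ by $\mathbb E[\zeta y^\top]\,\mathbb E[yy^\top]^\dagger$ without increasing its norm, where $\dagger$ denotes the pseudoinverse.

On $[0,\theta]$ the delayed terms are deterministic. Hence
$$z(t):=\mathbb E_tZ(\theta)=\Phi(t)Z(t)+\beta(t),$$
where $\Phi$ is an invertible transition matrix and $\beta$ is deterministic. So $z$ solves an affine equation and determines $Z$.

Since $\theta\le\delta$, we have $\xi(\theta)=0$. Since $\theta+m\delta=T$, we have $\psi_m(\theta)=\mathcal G\phi_m(\theta)$. These $3n$ independent linear conditions confine $Z(\theta)$, and therefore $z(t)$, to a fixed subspace of dimension $(4m-1)n$.

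After $\theta$, use $Z$ without its last pair. This vector has dimension $(4m-2)n$, and its initial value is linear in $z(\theta)$. ∎

**Remark 4.1.** The proof also applies to the follower alone, with $u_2=\eta_2=0$. Take $\phi=X$, $v=u_1$ and $\mathcal J=J_1$, and use positive definiteness in place of Lemma 4.1. Then $Z$ has dimension $(2m+1)n$ and satisfies $n$ terminal conditions, so the order is at most $2mn$.

The lower bound uses the following perturbation lemma.

**Lemma 4.4.** *Let $C=0$, and let the list $\vartheta$ of the other coefficients be constant and satisfy (H). Use the data (3.1), and replace $\bar C$ on $[0,\delta]$ by a matrix $\Sigma$. Then $\bar u$ is Gaussian. Its kernel, as an element of $L^2$, is linear in $\Sigma$ and real analytic in $(\vartheta,\Sigma)$. The same holds for the follower's response to $u_2=0$.*

*Proof.* On $[0,\theta]$, $\sigma=(\Sigma\gamma^\delta,0)$ is deterministic. By Lemma 4.3 and the proof of Theorem 4.1, $Z$ has an affine drift and a deterministic diffusion there. So $\bar u$ is Gaussian, and its kernel vanishes when $\Sigma=0$.

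The quadratic part of $\mathcal J$ does not involve $\Sigma$, and the linear part is affine in $\Sigma$. The kernel is therefore linear in $\Sigma$.

The solution operator of (4.1) is the inverse of a bounded operator that depends affinely on the coefficients. The critical point is obtained by one further inversion, justified by Lemma 4.1. Inversion is analytic, and the kernel is a bounded linear function of $\bar u$, namely its first-chaos projection on $[0,\theta]$. The follower's case is identical. ∎

Fix $\lambda>\mu>0$ as in Theorem 3.1, and put $\alpha_1=\sqrt{\lambda\mu}$ and $\alpha_2=(\sqrt\lambda-\sqrt\mu)^2$. Consider, with the data (3.1), the game
$$\begin{aligned}dX&=(X^\delta+u_1^\delta+u_2^\delta)\,dt+\varepsilon X^\delta dW,\\J_i&=\mathbb E\int_0^T(|X|^2+\alpha_i^{-1}|u_i|^2)\,dt.\end{aligned}\tag{4.7}$$

**Theorem 4.2.** *For all real $\varepsilon$ outside a countable set, the following hold.*

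1. *The strategy of (4.7) satisfies $\operatorname{rk}(\bar u)\ge(4m-1)n$.*
2. *The optimal control of (3.2), with the diffusion replaced by $\varepsilon X^\delta$ on all of $[0,T]$, has rank at least $2mn$.*

*Proof.* First give (4.7) the diffusion $\mathbf 1_{[0,\delta]}X^\delta$ of (3.2). Write $X=X^0+L(u_1+u_2)$, where $L$ is a bounded operator on $L^2_{\mathcal F}$, and put $\mathsf K=L^*L$.

The follower's optimality condition is $u_1=-\alpha_1L^*X$. Thus $(I+\alpha_1LL^*)X=X^0+Lu_2$. With $q=(I+\alpha_1\mathsf K)^{-1}L^*X$, the two optimality conditions become
$$\bar u_1=-\alpha_1(I+\alpha_1\mathsf K)q,\qquad\bar u_2=-\alpha_2q .$$
Applying $L^*$ to the equation for $X$ gives
$$L^*X^0=\big[(I+\alpha_1\mathsf K)^2+\alpha_2\mathsf K\big]q=(I+\lambda\mathsf K)(I+\mu\mathsf K)q .$$
On the other hand, $u^\lambda=-\lambda(I+\lambda\mathsf K)^{-1}L^*X^0$. Hence
$$u^\lambda=-\lambda(I+\mu\mathsf K)q,\qquad u^\mu=-\mu(I+\lambda\mathsf K)q.$$
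Both $q$ and $\mathsf Kq$ are constant linear combinations of $\bar u_1$ and $\bar u_2$, so $u^\lambda$ and $u^\mu$ are too. Theorem 3.1 gives $\operatorname{rk}(\bar u)\ge r:=(4m-1)n$.

For each window, fix $r$ test functions with independent Hankel images in this game. Let $\Delta(\varepsilon,\Sigma)$ be the Gram determinant of their images when the diffusion is $\Sigma X^\delta$ on $[0,\delta]$ and $\varepsilon X^\delta$ afterward. Then $\Delta(0,I)>0$. By Lemma 4.4,
$$\Delta(\varepsilon,\varepsilon I)=\varepsilon^{2r}\Delta(\varepsilon,I)$$
is a nonzero analytic function of $\varepsilon$. There are countably many windows, so (1) follows. The same argument, starting from $\operatorname{rk}(u^\lambda)\ge2mn$, proves (2). ∎

We can now state the main result.

**Theorem 4.3.** *Fix $T>\delta>0$, $n\ge1$ and $k_1,k_2\ge n$. Over all games and initial data satisfying (H),*
$$\max\operatorname{ord}(\bar u)=(4m-1)n,\qquad m=\lceil T/\delta\rceil-1 .$$
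*More precisely, take $C=0$ and the data (3.1). For Lebesgue-almost every choice of the remaining constant coefficients with $Q_i,R_i,G_i$ positive definite:*

1. *the Stackelberg strategy has order exactly $(4m-1)n$;*
2. *the follower's response to $u_2=0$ has order exactly $2mn$;*
3. *neither has a realization of smaller order on any nondegenerate subinterval of $[0,\theta]$.*

*Proof.* The upper bounds are Theorem 4.1 and Remark 4.1.

The admissible parameters form an open convex set. Its closure contains the examples of Theorem 4.2, once any extra control coordinates are given zero columns in (2.1) and unit weights. These examples satisfy (H).

For each window, fix test functions whose Gram determinant is nonzero at the relevant example. By Lemma 4.4 with $\Sigma=\bar C$, this determinant is analytic in the parameters. By continuity it does not vanish identically on the open set, so its zero set is null. Discard these countably many null sets and apply Lemma 3.1. ∎

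## 5 Applications

### 5.1 Feedback with one predictor

Say that $u$ has a *predictor form of dimension $d$* if, on $[0,T-\delta]$, it is affine in $\phi(t)$ and $\hat\phi(t)=\mathbb E_t\phi(t+\delta)$. Here $\phi$ may be any $\mathbf R^d$-valued process with deterministic initial data whose drift and diffusion are affine in $\phi(t)$, $\phi(t-\delta)$ and $\mathbb E_{t-\delta}\phi(t)$. All matrices are bounded and deterministic, and the free terms are deterministic and square integrable.

The strategy in [7, Theorem 4.3] is of this type with $d=2n$. The follower's feedback announced in [7, Remark 3.3] for the case where (A1) fails, read with bounded matrix gains, is of this type with $d=n$.

**Corollary 5.1.** *For almost every game in the family of Theorem 4.3, a predictor form of $\bar u$ requires $2d\ge(4m-1)n$. A predictor form of the follower's response to $u_2=0$ requires $d\ge mn$. If $T>2\delta$, both forms just described therefore fail for these games.*

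*Proof.* Write $d\phi=(A_0\phi+\beta)\,dt+\sigma\,dW$, where $\beta(t)$ is affine in $\phi(t-\delta)$ and $\hat\phi(t-\delta)$. Let $\Phi$ be the transition matrix of $A_0$. Then
$$\hat\phi(t)=\Phi(t+\delta,t)\phi(t)+\int_t^{t+\delta}\Phi(t+\delta,r)\beta(r)\,dr,$$
and hence
$$d\hat\phi=[A_0(t+\delta)\hat\phi+\beta(t+\delta)]\,dt+\Phi(t+\delta,t)\sigma\,dW.$$
So $(\phi,\hat\phi)$ is a realization of order $2d$ on $[0,\theta]$. Apply Theorem 4.3, noting that $T>2\delta$ means $m\ge2$. ∎

### 5.2 The assumptions (A1)–(A3)

In this subsection (H) is not assumed. In our notation, the pseudo-Riccati equations of [7] are
$$\begin{aligned}&\dot P_i+P_iA+A^\top P_i+C^\top P_iC+Q_i\\&\qquad+\big[\hat C_i^\top(P_i-P_i\hat D_i\Omega_i^{-1}\hat D_i^\top P_i)\hat C_i\big](t+\delta)=0,\end{aligned}\tag{5.1}$$
with $P_i(T)=G_i$ and $P_i=0$ after $T$. Here
$$\Omega_i=R_i^\delta+\hat D_i^\top P_i\hat D_i>0\ \text{ on }[\delta,T+\delta],\qquad\Gamma=\Omega_1^{-1}D_1^\top P_1,$$
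$$(\hat C_1,\hat D_1)=(\bar C,D_1),\qquad(\hat C_2,\hat D_2)=(I-D_1\Gamma)(\bar C,D_2).$$
Our $\Omega_i$ is that of [7] shifted by $\delta$. The three assumptions are

- **(A1)** $P_1(\bar A,B_1)+C^\top P_1(\bar C,D_1)=0$;
- **(A2)** $P_2(\bar A,B_1,B_2)+C^\top P_2(\bar C,D_1,D_2)=0$;
- **(A3)** $D_1\Gamma=I$ and $\bar A=B_1\Gamma\bar C$.

We use them only on $[\delta,T]$.

**Theorem 5.1.** *Let (A1)–(A3) hold, with $\Omega_1^{-1}$ bounded. If the game has an open-loop Stackelberg strategy, then*
$$\bar u_2=0,\qquad\bar u_1(t)=-\mathbf 1_{[0,T-\delta]}(t)\,(\Gamma\bar C)(t+\delta)X(t)$$
*is one. Its order is at most $n$.*

*Proof.* By (A3), the bracket in (5.1) vanishes for both players. Moreover,
$$R_1^\delta\Gamma=(\Omega_1-D_1^\top P_1D_1)\Gamma=0.$$
Put $\tilde u=u_1^\delta+\Gamma(\bar CX^\delta+D_2u_2^\delta)$ on $[\delta,T]$, and $\tilde u=u_1^\delta$ on $(T,T+\delta]$. On $[\delta,T]$ the state equation becomes
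$$dX=[AX+B_1\tilde u+(B_2-B_1\Gamma D_2)u_2^\delta]\,dt+(CX+D_1\tilde u)\,dW.$$
For fixed $u_2$, the map $u_1\mapsto\tilde u$ is thus a bijection onto the square integrable $\{\mathcal F_{t-\delta}\}$-adapted processes on $[\delta,T+\delta]$.

Apply Itô's formula to $X^\top P_iX$ on $[\delta,T]$ and use (A1) and (A2). With constants $c_i$ independent of the controls,
$$\begin{aligned}J_1&=c_1+\mathbb E\int_\delta^{T+\delta}\tilde u^\top\Omega_1\tilde u\,dt+2\mathbb E\int_\delta^TX^\top(P_1B_2+C^\top P_1D_2)u_2^\delta\,dt,\\J_2&=c_2+\mathbb E\int_\delta^T\tilde u^\top D_1^\top P_2D_1\tilde u\,dt+\mathbb E\int_0^Tu_2^\top R_2u_2\,dt.\end{aligned}$$
The terms of $J_1$ that involve $\tilde u$ are a uniformly positive quadratic form and a bilinear form in $(\tilde u,u_2)$. So the optimal $\tilde u$ is linear in $u_2$, with no constant term.

The leader's reduced cost is therefore $c_2$ plus a homogeneous quadratic form in $u_2$. If this form has a minimizer, it is nonnegative, and $u_2=0$ is a minimizer. The response to $u_2=0$ is $\tilde u=0$. ∎

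Next we remove (A3) only. Let $m\ge2$, and consider the two-dimensional game
$$\begin{aligned}dX&=(X^\delta+u_1^\delta)\,dt+\varepsilon X^\delta dW,\qquad dY=(X^\delta-u_2^\delta)\,dW,\\J_1&=\mathbb E\Big[\int_0^{T-\delta}X^2dt+\lambda^{-1}\int_0^Tu_1^2\,dt-Y(T)^2\Big],\\J_2&=\mathbb E\Big[\int_{T-\delta}^Tu_2^2\,dt+Y(T)^2\Big],\end{aligned}\tag{5.2}$$
with $X=1$ and $Y=u_1=u_2=0$ on $[-\delta,0]$. In the notation of [7], which includes delayed weights, all its coefficients are constant.

**Theorem 5.2.** *For $\lambda>0$, the game (5.2) satisfies (A1) and (A2), and both players' optimization problems are uniformly convex. For small $\lambda$ and all $\varepsilon$ outside a countable set, its unique strategy has order at least $2(m-1)$. For these parameters and $m\ge6$, it has no predictor form of dimension $2n=4$.*

*Proof.* Direct substitution shows that $P_2=-P_1=\operatorname{diag}(0,1)$ solves (5.1) on $[0,T]$, with $\Gamma=0$, $\Omega_1=\lambda^{-1}$ and $\Omega_2=1$. Since $C=0$ and $Y$ has no drift, (A1) and (A2) hold.

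By Itô's isometry, up to constants,
$$\begin{aligned}J_1&=\lambda^{-1}\mathbb E\int_0^Tu_1^2\,dt+\mathbb E\int_0^{T-\delta}(2Xu_2-u_2^2)\,dt,\\J_2&=\mathbb E\int_0^{T-\delta}(X-u_2)^2dt+\mathbb E\int_{T-\delta}^Tu_2^2\,dt.\end{aligned}$$
Both optimal controls vanish after $T-\delta$. On $[0,T-\delta]$, write $X=X^0+Lu_1$. The follower's problem is uniformly convex, with response $u_1=-\lambda L^*u_2$. The leader then minimizes the uniformly convex functional $\|X^0-(I+\lambda LL^*)u_2\|^2$. Hence
$$\bar u_1=-\lambda(I+\lambda L^*L)^{-1}L^*X^0 .$$
This is the optimal control of Theorem 4.2(2) for $n=1$ and the horizon $T-\delta=(m-1)\delta+\theta$. Lemma 3.1 gives the lower bound. The last assertion follows from the proof of Corollary 5.1. ∎

## 6 Concluding remarks

Under the standard sign conditions, the assumptions (A1)–(A3) of [7] can all be removed, and the strategy still has a finite-dimensional realization with a single point delay. The dimension must then grow with the horizon. For $k_1,k_2\ge n$, its worst-case value is exactly $(4m-1)n$, which is asymptotic to $4nT/\delta$. Neither nonlinear Lipschitz dynamics nor additional point delays reduce it. By contrast, in the setting of Theorem 5.1 the leader has an optimal strategy equal to zero.

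The lower bounds concern exact generation of the pair $(\bar u_1,\bar u_2)$. They do not estimate the loss of an approximate controller. The almost-everywhere statement is proved for $C=0$, $k_1,k_2\ge n$ and the data (3.1). We have not determined the generic order outside that family.
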